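\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\rd}{\,\mathrm d}

\title{Minimax Rates for the Pivotal Point in\\ Laplace Pivot-Blend Regression with Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The skewed pivot-blend model of She, Wu, Tao and Sinha lets the scale of an error density change at an unknown pivotal point. Under a curvature condition, their analysis bounds the error of the pivot by the usual rate of sparse regression. We determine the minimax rate for the pivot, up to constants, for a Laplace base, fixed unequal scales, a bounded pivot and intercept, and a standard Gaussian design. Suppose at most $J\ge2$ of the $p$ coefficients are nonzero, and $S=J\log(ep/J)\le n/\log^2n$. For $S\le n^{1/3}$ the rate is $n^{-1/3}$. For larger $S$ it is $S^{1/8}n^{-3/8}$ when $J=p$, and $S^{(2k-3)/(4k)}n^{-(2k-1)/(4k)}$ when $J\le p^a$ for some $a<1/2$. The integer $k$ depends on the ratio $r>1$ of the two scales. It equals $3$ for $r>3$ and $4$ for $r\le3$, except at one algebraic ratio $r_*\approx2.007$, where it equals $5$. A single formula covers all intermediate sparsity levels, and one estimator attains it without knowing the scales. The lower bound rests on a general inequality for two mixtures that share a nuisance prior.
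\end{abstract}

\textbf{Keywords}: two-piece densities; pivotal point; minimax lower bounds; singular information; sparse regression; deconvolution.

\section{Introduction}\label{sec:intro}

Regression errors are often asymmetric, and a common remedy is to give a density different scales on the two sides of its mode (Fern\'andez and Steel, 1998; Rubio and Steel, 2014). She et al.\ (2026) let the scale change at an unknown \emph{pivotal point} $m$. For a base density $\phi$ with distribution function $\Phi$, their family $\mathrm{SP}^{(\phi)}(\sigma,\nu,m)$ has density
\begin{equation}\label{sp}
\frac1Z\Big\{\phi\Big(\frac{y-m}{\sigma}+m\Big)1_{y\le m}+\phi\Big(\frac{y-m}{\nu}+m\Big)1_{y>m}\Big\},\qquad Z=\sigma\Phi(m)+\nu\{1-\Phi(m)\}.
\end{equation}
They stress that $m$ cannot be absorbed into the intercept when $\sigma\ne\nu$, and they estimate it jointly with the scales and a sparse coefficient vector.

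How accurately can this be done? In fixed dimension, She et al.\ appeal to classical likelihood theory. With $J$ relevant predictors out of $p$, their Theorem A.4(b), applied with no ridge penalty, yields
\begin{equation}\label{theirs}
\E(\hat m-m)^2\lesssim J\log(ep)/n
\end{equation}
under a curvature condition on the loss. (We use the numbering of their arXiv version.) Thus the pivot is assigned the same rate as the slopes, and skewness enters through the constants. They give no lower bound.

We answer the question for the Laplace base, one of the two bases in their main simulations, under a standard Gaussian design. The full assumptions are in Section \ref{sec:prelim}. Write $S=J\log(ep/J)$. The paper makes three contributions.
\begin{enumerate}
\item We find the minimax rate for $m$ whenever $2\le J\le p$ and $S\le n/\log^2n$, with no logarithmic gap. When $J\log(ep)=o(n^{1/3})$, no estimator satisfies \eqref{theirs} uniformly. When $S\gg n^{1/3}$, the pivot can be estimated faster than \eqref{theirs}, and we determine how much faster.
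\item We show that skewness changes the \emph{exponent} of the rate. In sparse models with $S\gg n^{1/3}$, there is one exponent for scale ratios above $3$, a second for ratios up to $3$, and a third at a single exceptional ratio near $2.007$.
\item We bound the Hellinger distance between two mixtures with a common nuisance prior through predictive distributions that use the \emph{same} posterior (Theorem \ref{thm:mix}). This lets us prove that uncertainty about the slopes blurs the error density for every procedure, including those that never form residuals.
\end{enumerate}

\paragraph{Notations and symbols.} We write $\hat f(z)=\int e^{izy}f(y)\rd y$ for the Fourier transform of a function, and likewise for a measure. Hats on parameters denote estimators. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$, and total variation distance is at most $H$. Positive constants $c,C$ may change from line to line. They may depend on $\sigma,\nu$ and the bound $M$ introduced below, but not on $n,p,J$. The same holds for $\lesssim$ and $\asymp$. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

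\section{Pivot-Blend with a Laplace Base}

\subsection{A Factorization of the Density}

From now on $\phi(y)=e^{-|y|}/2$, $|m|\le M$ and $\sigma,\nu\in[1/M,M]$, for a fixed $M>1$. Let $\epsilon$ have density \eqref{sp}, and let $f$ be the density of $\epsilon-m$. Then $\log f$ is continuous and piecewise linear. For $m\ge0$ its slopes are $1/\sigma,-1/\sigma,-1/\nu$, with knots at $-\sigma m$ and $0$. For $m\le0$ they are $1/\sigma,1/\nu,-1/\nu$, with knots at $0$ and $-\nu m$.

The operator $(1-\sigma\partial_y)(1+\nu\partial_y)$ annihilates both tails. Applied to $f$ in the sense of distributions, it gives the signed measure
\begin{equation}\label{mu}
\mu_m=\begin{cases}
\dfrac{\nu}{Z}\,\boldsymbol\delta_{-\sigma m}+\dfrac{(\sigma-\nu)e^{-m}}{2Z}\,\boldsymbol\delta_0+2\Big(1-\dfrac\nu\sigma\Big)f\,1_{(-\sigma m,0)},&m\ge0,\\[3mm]
\dfrac{(\nu-\sigma)e^{m}}{2Z}\,\boldsymbol\delta_0+\dfrac{\sigma}{Z}\,\boldsymbol\delta_{-\nu m}+2\Big(1-\dfrac\sigma\nu\Big)f\,1_{(0,-\nu m)},&m\le0,
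\end{cases}
\end{equation}
where $\boldsymbol\delta_x$ is a point mass. This measure has total mass one. Define its cumulants by
\[
\log\hat\mu_m(z)=\sum_{j\ge1}\kappa_j(m)(iz)^j/j!
\]
for $z$ near zero. Let $f_m$ be the density of $\epsilon-m-\kappa_1(m)$. Then
\begin{equation}\label{factor}
\hat f_m(z)=\frac{\Psi_m(z)}{Q(z)},\qquad \Psi_m(z)=e^{-iz\kappa_1(m)}\hat\mu_m(z),\qquad Q(z)=(1+i\sigma z)(1-i\nu z).
\end{equation}
In particular $f_m$ has mean $\nu-\sigma$, and $f_0(y)=(e^{y/\sigma}\wedge e^{-y/\nu})/(\sigma+\nu)$ is the asymmetric Laplace density. We also write $\Psi_{m,v}(z)=\Psi_m(z)e^{-vz^2/2}$, which corresponds to adding independent $N(0,v)$ noise.

\begin{remark}[\bf Why the Laplace Base]
Consider any log-concave base $\phi=e^{-\rho}$ that is positive on $\R$ and has finite location and scale information. Add an intercept and let $\sigma\ne\nu$. In terms of the argument $z$ of $\phi$ in \eqref{sp}, the scores are the centered versions of
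\[
\rho'(z)\{A_-+B_-(z-m)\}1_{z<m}+\rho'(z)\{A_++B_+(z-m)\}1_{z>m},
\]
where $(A_\pm,B_\pm)$ is an invertible linear function of the parameter direction. Since $\rho'$ stays away from zero at $\pm\infty$, a nontrivial function of this form can be constant exactly when $\rho'$ is constant on each side of $m$. So among these bases, the Fisher information is singular only for a possibly asymmetric Laplace base with the pivot at its mode.
\end{remark}

\subsection{Critical Scale Ratios}

An unknown intercept hides $\kappa_1(m)$, and Gaussian noise of unknown variance hides $\kappa_2(m)$. What matters is how many further cumulants are needed to recover $m$ near zero.

The cubic $144\chi^3-60\chi^2-4\chi+1$ has exactly one root in $(0,1/4)$, namely $\chi_*\approx0.1121$. Put
\[
r=\frac{\sigma\vee\nu}{\sigma\wedge\nu},\qquad r_*=\frac{1+\sqrt{\chi_*}}{1-\sqrt{\chi_*}}\approx2.007,\qquad
k=\begin{cases}3,&r>3,\\4,&1<r\le3,\ r\ne r_*,\\5,&r=r_*.\end{cases}
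\]

\begin{lemma}\label{lem:cum}
Let $\sigma\ne\nu$. There are constants $s_0,\delta_0>0$ and an integer $K\ge5$ with the following properties. In (i)--(iii), $m,m'\in[-M,M]$, $s=|m|\vee|m'|>0$ and $d_j=\kappa_j(m)-\kappa_j(m')$.
\begin{enumerate}
\item[(i)] $|d_j|\le j!\,C^js^{j-1}|m-m'|$ for all $j\ge1$.
\item[(ii)] If $s\le s_0$, then $|d_2|\ge cs|m-m'|$ and $\sum_{j=3}^k|d_j|/s^j\ge c|m-m'|/s$.
\item[(iii)] For every $s\in(0,M]$, $\sum_{j=3}^K|d_j|/s^j\ge c|m-m'|/s$.
\item[(iv)] For each $\delta\in(0,\delta_0]$ there are $m_0,m_1\in[-C\delta,C\delta]$ such that $|m_0-m_1|\ge\delta$ and $|\kappa_j(m_0)-\kappa_j(m_1)|\le C\delta^k$ for $3\le j<k$.
\end{enumerate}
\end{lemma}

\subsection{Other Related Works}

Slow rates caused by singular information are studied in general by Rotnitzky et al.\ (2000), and for skew-symmetric families by Hallin and Ley (2012, 2014). In finite mixtures, rates are governed by moment matching (Heinrich and Kahn, 2018; Wu and Yang, 2020). Closest to Lemma \ref{lem:cum} is the work of Ho and Nguyen (2016, 2019), where the exponent is determined by the solvability of a polynomial system, including for skew-normal mixtures. We borrow this principle. Those papers have no high-dimensional nuisance parameter. Here the polynomial system has no effect on the rate in fixed dimension, and becomes decisive only when there are many predictors.

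Mammen (1996) showed that fitting many coefficients distorts the distribution of the residuals, and El Karoui and Purdom (2018) correct such distortion by deconvolution. These results concern particular fitting procedures. Butucea and Matias (2005) treat deconvolution with an unknown noise level. For a high-dimensional location-scale model with a given error shape, van de Geer et al.\ (2025) obtain efficient estimators of the scale and intercept under a sparsity condition.

Several of our tools are known. Disguising a weak sparse signal as additional noise is a standard device in detection lower bounds (Ingster et al., 2010; Verzelen, 2012). It reaches only signals below the detection threshold, which in dense models are much smaller than the estimation error. Theorem \ref{thm:mix} covers the remaining range. Its proof is inspired by the Poissonized interpolation used for diluted spin systems (Franz and Leone, 2003). Our estimator uses the quadratic functional estimator of Collier et al.\ (2017), and compares bandwidths in the spirit of Lepski et al.\ (1997). We know of no published minimax lower bound for the pivotal point.

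\section{Multiscale Estimation of the Pivotal Point}\label{sec:est}

We observe $n$ independent pairs $(x_i,y_i)$ with
\begin{equation}\label{model}
y_i=x_i^T\beta+\alpha+\epsilon_i,\qquad x_i\sim N(0,I_p),\qquad \epsilon_i\sim\mathrm{SP}^{(\phi)}(\sigma,\nu,m),
\end{equation}
where $\epsilon_i$ is independent of $x_i$, $\|\beta\|_0\le J$ and $|\alpha|\le M$. The variable $\alpha+\epsilon_i$ has density $f_m(\cdot-\theta)$, where $\theta=\alpha+m+\kappa_1(m)$. Define
\begin{equation}\label{scales}
h=\sqrt{\frac Sn},\qquad b=h\vee n^{-1/3},\qquad w=\frac Jn\log\Big(1+\frac{\sqrt p}{J}\Big),\qquad R_j=b\,(nb^3)^{-1/(2j)}.
\end{equation}
Note that $w\le h^2$ and $R_1\le R_2\le\dots\le b$.

Split the data into four folds of size $n'=\lfloor n/4\rfloor$. Each step below uses its own fold.

a) \textit{Slopes.} Let $\hat\beta$ minimize $\sum_i(y_i-x_i^T\beta)^2$ over $\|\beta\|_0\le J$. Given $\hat\beta$, the residuals $e_i=y_i-x_i^T\hat\beta$ on the other folds are independent with density $f_m(\cdot-\theta)*N(0,v)$, where $v=\|\hat\beta-\beta\|_2^2$.

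b) \textit{Scales and location.} Choose $T=T(M)$ so that both knots of $f_m(\cdot-\theta)$ lie in $[1-T,T-1]$ for all admissible parameters. Let $\hat\nu$ be the mean of $e_i-T$ over $e_i>T$, and $\hat\sigma$ the mean of $-T-e_i$ over $e_i<-T$. Truncate both to $[1/M,M]$, and read an empty mean as $1$. Put $\hat\theta=\bar e-\hat\nu+\hat\sigma$.

c) \textit{Size of the blur.} Let $X$ and $\mathbf e$ be the design matrix and residual vector of this fold, and draw an independent $G'\sim N(0,I_p)$. Put
\[
\tilde v=(\|\mathbf e\|_2/n')^2\;\mathsf N\big(X^T\mathbf e/\|\mathbf e\|_2+G'\big),
\]
where $\mathsf N$ is the squared-norm estimator of Collier et al.\ (2017), recalled in \eqref{cct}.

d) \textit{Pivot.} Let $\tilde Q$ and $\tilde\Psi_{m,v}$ denote $Q$ and $\Psi_{m,v}$ computed with the scales $(\hat\sigma,\hat\nu)$. Define
\[
U(\omega)=\frac{\tilde Q(\omega)}{n'}\sum_{j=1}^{n'}\exp\{i\omega(e_j-\hat\theta)\},\qquad
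\|F\|_{(t)}=\sum_{j\ge0}2^{-j}\Big|\int_{-1}^1\xi^jF(\xi/t)\rd\xi\Big|.
\]
For integers $l\ge0$ put $t_l=2^lb$ and $\eta_l=n^{-1/2}(t_l\wedge1)^{-3/2}$. Let $(\hat m,\hat v)$ minimize
\begin{equation}\label{crit}
\mathcal D(m',v')=\sup_{l\ge0}\frac{\|U-\tilde\Psi_{m',v'}\|_{(t_l)}}{2^{l/4}\eta_l}+\frac{|v'-\tilde v|}{w+R_2^2}
\end{equation}
over $|m'|\le M$ and $v'\ge0$. The criterion is continuous and tends to infinity with $v'$, so a measurable minimizer exists.

\section{Analysis of Pivot Estimation}

\subsection{Preliminaries: Assumptions and a Mixture Inequality}\label{sec:prelim}

\textsc{Assumption} $\mathcal A$: Model \eqref{model} holds with the Laplace base and fixed scales $\sigma\ne\nu$ in $[1/M,M]$. Moreover, $2\le J\le p$ and $S=J\log(ep/J)\le n/\log^2n$. The parameter space is
\[
\Theta=\{(\beta,\alpha,m):\|\beta\|_0\le J,\ |\alpha|\le M,\ |m|\le M\}.
\]

For the lower bound we compare two error laws after averaging over a prior on $\beta$. The usual chain rule compares predictive distributions built from two different posteriors, one for each hypothesis. The following result removes that difficulty. It is not specific to regression.

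\begin{theorem}\label{thm:mix}
Let $\pi$ be a finitely supported prior, and let the laws $P_{0,\beta}$ and $P_{1,\beta}$ have positive densities with respect to a common measure. For a distribution $\lambda$ of $\beta$, write $P_{j,\lambda}=\int P_{j,\beta}\rd\lambda(\beta)$. For $t\in[0,2n]$, draw $\beta\sim\pi$ and observe two independent samples: one of size $\mathrm{Poisson}(t)$ from $P_{1,\beta}$, and one of size $\mathrm{Poisson}(4n-2t)$ from $P_{0,\beta}$. Let $\pi_t$ be the posterior of $\beta$. Then
\[
H^2\Big(\int P_{0,\beta}^{\otimes n}\rd\pi,\int P_{1,\beta}^{\otimes n}\rd\pi\Big)\le 8n\sup_{0\le t\le2n}\big\{\E H^4(P_{0,\pi_t},P_{1,\pi_t})\big\}^{1/2}.
\]
\end{theorem}

\subsection{Minimax Error Bounds}

With the notation of \eqref{scales}, put
\begin{equation}\label{rate}
\mathcal R=R_2\vee\big(\sqrt w\wedge R_k\big).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumption $\mathcal A$ holds.

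(a) There are $c>0$ and $n_0$, depending only on $\sigma,\nu,M$, such that for $n\ge n_0$,
\[
\inf_{\tilde m}\sup_{\Theta}\PP\big(|\tilde m-m|\ge c\mathcal R\big)\ge1/4.
\]
The infimum is over all estimators, which may be randomized and may depend on $\sigma,\nu$.

(b) The estimator $\hat m$ of Section \ref{sec:est} uses $J$ and $M$, but not $\sigma,\nu$. For each $\zeta>0$ there are $C$ and $n_0$, depending only on $\sigma,\nu,M,\zeta$, such that for $n\ge n_0$,
\[
\sup_{\Theta}\PP\big(|\hat m-m|>C\mathcal R\big)\le\zeta.
\]

(c) If $2\sigma\nu\ne\sigma+\nu$, then $\mathcal R$ is also the minimax rate, in the sense of (a) and (b), for the intercept $\alpha$.
\end{theorem}

Each term in \eqref{rate} has a simple meaning. The unknown slopes blur the errors on the scale $h$. If the variance of the blur were known, one could recover $m$ from $\kappa_2(m)$ at rate $R_2$. Having to estimate that variance adds an error $\sqrt w$. The alternative is to discard $\kappa_2$ and use $\kappa_3,\dots,\kappa_k$, which gives $R_k$.

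\begin{corollary}
Under Assumption $\mathcal A$, the minimax rate for $m$ is as follows. In the last three rows $a<1/2$ is fixed, and the constants may depend on it.
\begin{center}
\begin{tabular}{lll}
\toprule
Dimensions&Scale ratio&Rate\\
\midrule
$S\le n^{1/3}$&$r>1$&$n^{-1/3}$\\
$S\ge n^{1/3}$, $p^2\le nS$ (for instance $J=p$)&$r>1$&$S^{1/8}n^{-3/8}$\\
$S\ge n^{1/3}$, $J\le p^a$&$r>3$&$S^{1/4}n^{-5/12}$\\
$S\ge n^{1/3}$, $J\le p^a$&$1<r\le3$, $r\ne r_*$&$S^{5/16}n^{-7/16}$\\
$S\ge n^{1/3}$, $J\le p^a$&$r=r_*$&$S^{7/20}n^{-9/20}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

Indeed, in the first row every $R_j$ equals $n^{-1/3}$. In the second, $w\le\sqrt p/n\le\sqrt{h/n}=R_2^2$. In the others, $\sqrt w\asymp h\ge R_k$.

\begin{remark}[\bf Room for Improvement]
If $J\log(ep)=o(n^{1/3})$, then \eqref{theirs} cannot hold uniformly over $\Theta$ for any estimator. This does not contradict She et al.\ (2026), whose bound is conditional on curvature. It shows that such a condition cannot be removed, even with known, well separated scales. If $S\ge n^{1/3}$ and $J\le p^a$ with $a<1/2$, the error $h$ given by \eqref{theirs} can be reduced, in probability, by the factor $(nh^3)^{-1/(2k)}$ and by no more. The least favorable pivots are near zero. The first simulation design of She et al.\ includes this very point, with the Laplace base and ratios $2$, $3$ and $6$.
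\end{remark}

\begin{remark}[\bf Two-Part Models]
Part (a) also holds for their sparse skewed two-part model with $n$ subjects, when the covariates and the transformed positive responses follow \eqref{model}. Set the coefficients of the binary part to zero. The zeros then occur independently of everything else, so the two-part data can be simulated from \eqref{model}.
\end{remark}

\section{Summary}

With a Laplace base and a Gaussian design, the pivotal point is harder to estimate than the slopes when $S\ll n^{1/3}$, and easier when $S\gg n^{1/3}$. In the second range its rate depends on how well the size of the slope error can be estimated. In sparse models it also depends on the ratio of the scales.

The results have limits. The constants are for fixed scales, and we do not describe the transitions as $r$ approaches $1$, $r_*$ or $3$. The upper bound holds in probability, and its estimator uses best subset selection with a known sparsity bound. We have not determined whether the penalized likelihood estimator of She et al.\ attains \eqref{rate}.

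\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Technical Details}

\subsection{Basics}

The following facts are immediate from \eqref{sp} and \eqref{mu}, uniformly over $|m|\le M$ and $\sigma,\nu\in[1/M,M]$.
\begin{enumerate}
\item[(F1)] $cf_0\le f_m\le Cf_0$, and $\log f_m$ is $M$-Lipschitz. The same holds for $f_m*N(0,v)$ when $v\le1$.
\item[(F2)] $\Psi_m$ is the Fourier transform of a signed measure on $[-C|m|,C|m|]$ with total variation at most $C$.
\item[(F3)] $\kappa_1$ is Lipschitz in $(m,\sigma,\nu)$. For real $\omega$, $\Psi_m(\omega)$ is Lipschitz in $(\sigma,\nu)$ with constant $C(1+|\omega|)$.
\end{enumerate}

For $s\in[0,M]$, rescaling \eqref{mu} gives $\hat\mu_{\pm s}(z)=F_\pm(s,sz)$. Here $F_\pm(s,\cdot)$ is the transform of a signed measure of mass one on a fixed interval. Its atoms have fixed positions, and their masses and the density are smooth in $s$. Hence $|F_\pm(s,z)-1|\le1/2$ and $|\partial_sF_\pm(s,z)|\le C$ for $|z|\le c$. Cauchy's estimates for $\log F_\pm$ give
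\begin{equation}\label{hom}
\kappa_j(\pm s)=s^ja_j^\pm(s),\qquad |a_j^\pm(s)|+|\partial_sa_j^\pm(s)|\le j!\,C^j.
\end{equation}
In particular, the cumulant series converges for $|mz|\le c$.

We also use two published results.

\emph{Packing.} For $1\le J'\le p'$ there is a set of $J'$-sparse unit vectors in $\R^{p'}$ with pairwise distances at least $c$ and log-cardinality at least $cJ'\log(ep'/J')$. This is the Varshamov--Gilbert bound, in its constant-weight form when $J'\le p'/4$ and in its hypercube form otherwise (Massart, 2007, Chapter 4).

\emph{Squared norms.} Let $Y\sim N(\vartheta,2I_p)$. There is a function $\mathsf N$, depending only on $J$ and $p$, such that for all $\vartheta$ with $\|\vartheta\|_0\le 2J$,
\begin{equation}\label{cct}
\E\{\mathsf N(Y)-\|\vartheta\|_2^2\}^2\le C\{\|\vartheta\|_2^2+(nw)^2\}.
\end{equation}
This is the statistic $\hat Q_\bullet$ of Collier et al.\ (2017) with sparsity $2J\wedge p$. The bound is their Theorem 5, applied with squared radius $\|\vartheta\|_2^2\vee Cnw$.

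\subsection{Proof of Lemma \ref{lem:cum}}

Reflection maps $(\sigma,\nu,m)$ to $(\nu,\sigma,-m)$ and multiplies $\kappa_j$ by $(-1)^j$. We may therefore assume $\sigma<\nu$. Part (i) follows from \eqref{hom}.

\emph{Leading coefficients.} Write $a_j^\pm=a_j^\pm(0)$. By \eqref{mu}, $F_\pm(0,\cdot)$ is the transform of a two-point measure. Its left weight $q$ and the distance $L$ between its points are
\[
q_+=\frac{2r}{r+1},\quad L_+=\sigma,\qquad q_-=\frac{r-1}{r+1},\quad L_-=\nu.
\]
The formulas for Bernoulli cumulants are polynomial identities, so they remain valid for $q>1$. With $u=q(1-q)$, they read
\[
a_2=uL^2,\quad a_3=u(2q-1)L^3,\quad a_4=u(1-6u)L^4,\quad a_5=u(2q-1)(1-12u)L^5.
\]
In our case
\[
u_+=-\frac{2r(r-1)}{(r+1)^2},\qquad u_-=\frac{2(r-1)}{(r+1)^2},\qquad 2q_--1=\frac{r-3}{r+1}.
\]
Thus $a_2^+,\dots,a_5^+$ are negative, $a_2^-$ is positive, and $a_3^-$ has the sign of $r-3$. We claim that the system
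\begin{equation}\label{system}
a_j^+x^j=a_j^-x'^j\quad(3\le j\le k),\qquad x,x'\ge0,
\end{equation}
has only the zero solution.

If $r>3$, this follows from the equation $j=3$. If $r=3$, that equation forces $x=0$, and then $a_4^-\ne0$ forces $x'=0$.

Let $r<3$. The equation $j=3$ defines the ray $x'=x_0x$, where $x_0=(a_3^+/a_3^-)^{1/3}>0$. The equation $j=4$ holds on this ray exactly when the quantity
\[
\frac{a_4^3}{a_3^4}=\frac{(1-6u)^3}{u(1-4u)^2}=-\frac{27}2+\frac{2-9u}{2u(1-4u)^2}
\]
takes the same value at $u_+$ and $u_-$. With $\Sigma=u_++u_-$ and $\Pi=u_+u_-$, we have the identity
\begin{align*}
&(2-9u_+)u_-(1-4u_-)^2-(2-9u_-)u_+(1-4u_+)^2\\
&\qquad=2(u_--u_+)\{(1-4\Sigma)^2+\Pi(20-72\Sigma)\}.
\end{align*}
Put $\chi=(r-1)^2/(r+1)^2\in(0,1/4)$. Then $\Sigma=-2\chi$ and $\Pi=-\chi(1-\chi)$, so the expression in braces is $144\chi^3-60\chi^2-4\chi+1$. This cubic has signs $-,+,-,+$ at $-1,0,1/4,1$, and therefore exactly one root in $(0,1/4)$. So the equations $j=3,4$ have a nonzero solution if and only if $r=r_*$.

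At $r_*$ they force $a_4^-<0$, that is, $u_->1/6$. Hence $a_5^->0>a_5^+$, and the equation $j=5$ fails. This proves the claim.

\emph{Part (ii).} Suppose first that $m,m'$ lie on the same side of zero. If $a_j\ne0$ on that side, then for small $x>0$ the derivative of $x^ja_j(x)$ has constant sign and modulus at least $cx^{j-1}$. Hence $|d_j|\ge cs^{j-1}|m-m'|$. This applies to $j=2$ and to at least one $j\in\{3,\dots,k\}$.

Otherwise we may write $m=sx$ and $m'=-sx'$, with $x,x'\ge0$ and $x\vee x'=1$. By \eqref{hom},
\[
d_j/s^j=a_j^+x^j-a_j^-x'^j+O(s).
\]
The leading term is bounded away from zero for $j=2$. By the claim and compactness, so is the sum of its moduli over $3\le j\le k$. Since $|m-m'|\le2s$, part (ii) follows.

\emph{Part (iii).} By (ii), it suffices to treat the compact set of pairs with $s\ge s_0$. On this set the divided differences $d_j/(m-m')$ are continuous, once extended by $\kappa_j'(m)$ on the diagonal. We show that at each pair one of them, with $j\ge3$, is nonzero. A finite subcover then provides $K$ and $c$.

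Suppose they all vanish at a pair with $m\ne m'$. After possibly exchanging $m$ and $m'$, analytic continuation gives $f_m=f_{m'}*N(0,v)$ for some $v\ge0$. The density $f_m$ has a corner at its mode, so $v=0$. But the slope and length of the middle piece of $\log f_m$ determine $m$, and this piece is absent only for $m=0$. This is a contradiction.

Suppose they all vanish at $m=m'\ne0$. Then $\partial_m\hat\mu_m=P\hat\mu_m$ for a polynomial $P$. By \eqref{mu}, as $\omega\to+\infty$,
\[
\hat\mu_m(\omega)=A+Be^{i\lambda m\omega}+O(1/\omega),\qquad \partial_m\hat\mu_m(\omega)=i\lambda\omega Be^{i\lambda m\omega}+O(1),
\]
where $A,B$ are real and nonzero and $\lambda\in\{-\sigma,-\nu\}$. Fix a nonreal $z$ with $|z|=1$, and let $\omega\to\infty$ along the solutions of $e^{i\lambda m\omega}=z$. We get $\lim P(\omega)/\omega=i\lambda Bz/(A+Bz)$. The right side depends on $z$, which is again a contradiction.

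\emph{Part (iv).} For $r\ge3$ take $(m_0,m_1)=(0,-\delta)$. There is nothing to check if $r>3$, and $\kappa_3(-\delta)=O(\delta^4)$ if $r=3$. For $r<3$, the intermediate value theorem gives $s\asymp\delta$ with $\kappa_3(-s)=\kappa_3(\delta)$. Take $(m_0,m_1)=(\delta,-s)$. By \eqref{hom}, $s/\delta=x_0+O(\delta)$. At $r_*$ we have $a_4^+=a_4^-x_0^4$, so the fourth cumulants differ by $O(\delta^5)$. \qed

\subsection{Proof of Theorem \ref{thm:mix}}

Consider the following experiment. Under hypothesis $j\in\{0,1\}$, draw $\beta\sim\pi$, then $a$ \emph{real} observations from $P_{j,\beta}$ and $a'$ \emph{auxiliary} observations from $P_{0,\beta}$. Let $q_j$ be the marginal density of the data and $\pi^j$ the posterior. Put $F(a,a')=H^2(q_0,q_1)$, so that $F(0,a')=0$. Conditioning on the existing observations gives
\begin{align*}
D_1&:=F(a+1,a')-F(a,a')=\int\sqrt{q_0q_1}\,H^2(P_{0,\pi^0},P_{1,\pi^1}),\\
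D_2&:=F(a,a'+1)-F(a,a')=\int\sqrt{q_0q_1}\,H^2(P_{0,\pi^0},P_{0,\pi^1}).
\end{align*}
By the triangle inequality for $H$, and then the Cauchy--Schwarz inequality,
\begin{equation}\label{step}
D_1-2D_2\le2\int\sqrt{q_0q_1}\,H^2(P_{0,\pi^1},P_{1,\pi^1})\le2\Big\{\int q_1H^4(P_{0,\pi^1},P_{1,\pi^1})\Big\}^{1/2}.
\end{equation}

Let $N\sim\mathrm{Poisson}(t)$ and $N'\sim\mathrm{Poisson}(4n-2t)$ be independent, and put $\bar F(t)=\E F(N,N')$. Since $F$ is bounded, we may differentiate the Poisson weights, which gives $\bar F'(t)=\E(D_1-2D_2)(N,N')$. Let $\Gamma$ be the supremum in the theorem. By \eqref{step} and Jensen's inequality, $\bar F'\le2\Gamma$. As $\bar F(0)=0$, we obtain $\bar F(2n)\le4n\Gamma$.

Finally, $F(a,0)$ is nondecreasing in $a$, and a Poisson variable with mean $2n$ is at least $n$ with probability at least $1/2$. Hence $F(n,0)\le2\bar F(2n)\le8n\Gamma$. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{app:lower}

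Put $p'=\lfloor p/2\rfloor$ and $J'=\lfloor J/2\rfloor$. We use two disjoint blocks of $p'$ predictors, each with at most $J'$ nonzero coefficients. The first block supplies a blur of size $h$ common to both hypotheses. The second hides a difference in $\kappa_2$.

\paragraph{Step 1: two error laws.} Let $\ell\in\{2,k\}$ and let $\delta$ be small. Take $m_0,m_1$ from Lemma \ref{lem:cum}(iv). If $\ell=2$, put $v_0=v_1=0$. If $\ell=k$, choose $v_0,v_1\in[0,C\delta^2]$ with $\kappa_2(m_0)+v_0=\kappa_2(m_1)+v_1$. Let $g_j=f_{m_j}*N(0,v_j)$ and $\Delta=g_1-g_0$.

Throughout this subsection, $\gamma$ ranges over $\{-1/(2\sigma),1/(2\nu)\}$. On the lines $z=\omega-i\gamma$, formula \eqref{factor} holds, $|Q(z)|\ge c(1+|\omega|)^2$, and $|\Psi_{m_j,v_j}(z)|\le C$ by (F2). If also $\delta|z|\le c$, the logarithms of the two functions $\Psi_{m_j,v_j}(z)$ differ by at most $C\delta^\ell(1+|\omega|)^\ell$. Indeed, the terms of order below $\ell$ are controlled by our choices, and the others by \eqref{hom}. Therefore
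\begin{equation}\label{fourier}
|\hat\Delta(\omega-i\gamma)|\le C(1+|\omega|)^{-2}\big\{1\wedge\delta^\ell(1+|\omega|)^\ell\big\},\qquad \int|\hat\Delta(\omega-i\gamma)|^2\rd\omega\le C\delta^3.
\end{equation}
By (F1) we also have
\begin{equation}\label{recip}
1/g_0(y)\le C\sum_\gamma e^{2\gamma y}.
\end{equation}

\paragraph{Step 2: the common blur.} For $\beta\in\R^{p'}$, let $P_{j,\beta}$ be the law of $(x,y)$, where $x\sim N(0,I_{p'})$ and $y$ has conditional density $g_j(\cdot-x^T\beta)$.

\begin{lemma}\label{lem:blur}
There is a prior $\pi$ on $J'$-sparse vectors such that
\[
H^2\Big(\int P_{0,\beta}^{\otimes n}\rd\pi,\int P_{1,\beta}^{\otimes n}\rd\pi\Big)\le C(\delta/R_\ell)^{3}+C(\delta/R_\ell)^{2\ell}+Cn\exp(-cn^{1/3}).
\]
\end{lemma}

\begin{proof}
If $h<n^{-1/3}$, take $\beta=0$. By \eqref{recip}, Plancherel's identity and \eqref{fourier}, we have $H^2(g_0,g_1)\le\int\Delta^2/g_0\le C\delta^3$. The claim follows because $R_\ell^3=1/n$.

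Now let $h\ge n^{-1/3}$. Take a set $\mathcal V$ of $J'$-sparse unit vectors with pairwise distances at least $c_1$ and $\log|\mathcal V|\ge c_1S$. Let $\pi$ be uniform on $c_2h\mathcal V$, where $c_2\le1$ is a constant chosen below.

Let $\lambda$ be any distribution on this set, and let $\langle\cdot\rangle$ denote averaging over independent draws $\beta,\beta^1,\beta^2,\beta^3$ from $\lambda$. By Jensen's inequality, \eqref{recip} and Plancherel's identity,
\begin{align*}
H^2(P_{0,\lambda},P_{1,\lambda})&\le\E_x\int\frac{\langle\Delta(y-x^T\beta)\rangle^2}{\langle g_0(y-x^T\beta)\rangle}\rd y\\
&\le C\sum_\gamma\E_x\Big[\langle e^{-2\gamma x^T\beta}\rangle\int\langle\Delta(y-x^T\beta)\rangle^2e^{2\gamma y}\rd y\Big]\\
&\le C\sum_\gamma\int|\hat\Delta(\omega-i\gamma)|^2\,\E_x\Big[\langle e^{-2\gamma x^T\beta}\rangle\,\big|\langle e^{(\gamma+i\omega)x^T\beta}\rangle\big|^2\Big]\rd\omega.
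\end{align*}
The last expectation equals
\[
\big\langle\E_x\exp\{\gamma x^T(\beta^1+\beta^2-2\beta^3)+i\omega x^T(\beta^1-\beta^2)\}\big\rangle,
\]
and is therefore at most $C\langle\exp(-\omega^2\|\beta^1-\beta^2\|_2^2/2)\rangle$. Either $\beta^1=\beta^2$ or $\|\beta^1-\beta^2\|_2\ge c_1c_2h$. So \eqref{fourier} gives
\begin{align}
H^2(P_{0,\lambda},P_{1,\lambda})&\le C\delta^{2\ell}\int(1+|\omega|)^{2\ell-4}e^{-(c_1c_2h\omega)^2/2}\rd\omega+C\sum_\beta\lambda(\beta)^2\notag\\
&\le C\delta^{2\ell}(c_2h)^{3-2\ell}+C\sum_\beta\lambda(\beta)^2.\label{pred}
\end{align}

Apply this with $\lambda=\pi_t$ from Theorem \ref{thm:mix}, and let $\beta^\circ$ be the coefficient that generated the data. Then
\[
\E\Big\{\sum_\beta\pi_t(\beta)^2\Big\}^2\le\E\sum_\beta\pi_t(\beta)^2=\E\,\pi_t(\beta^\circ).
\]
To bound the right side, let $\E^0$ refer to drawing $\beta^\circ\sim\pi$ but generating the data with coefficient zero. We keep $\pi_t$ as the same function of the data, so $\E^0\pi_t(\beta^\circ)=1/|\mathcal V|$. By (F1),
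\[
\chi^2(P_{j,\beta}\,\|\,P_{j,0})\le\E(e^{M|x^T\beta|}-1)^2\le Cc_2^2h^2.
\]
The total number of observations is Poisson with mean at most $4n$. The likelihood ratio therefore has second moment at most $\exp(Cc_2^2S)$ under $\E^0$. By the Cauchy--Schwarz inequality,
\[
\E\,\pi_t(\beta^\circ)\le|\mathcal V|^{-1/2}\exp(Cc_2^2S)\le\exp(-c_1S/4),
\]
once $c_2$ is fixed small enough. Here $S\ge n^{1/3}$ and $R_\ell^{2\ell}=h^{2\ell-3}/n$. The lemma now follows from \eqref{pred} and Theorem \ref{thm:mix}.
\end{proof}

\paragraph{Step 3: the hidden variance.} The densities $g_j$ contain Gaussian noise that is not part of the model. The second block imitates this noise.

\begin{lemma}\label{lem:hide}
Let $0\le v\le cw$, with $c$ small enough, and let $|m|\le M$. There is a prior on $J'$-sparse $\beta\in\R^{p'}$ such that the following two samples are within $1/8$ in total variation. In the first, $\beta$ is drawn from the prior, and then $n$ pairs are drawn with $x\sim N(0,I_{p'})$ and $y\mid x\sim f_m(\cdot-x^T\beta)$. In the second, $y$ is independent of $x$ and has density $g=f_m*N(0,v)$.
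\end{lemma}

\begin{proof}
Put $I=J'\wedge\lfloor\sqrt{p'}\rfloor$, so that $I\log(1+p'/I^2)\ge cnw$. Take $\beta=\sqrt v\,u$ with $u=1_A/\sqrt I$, where $A$ is a uniformly random set of $I$ coordinates. Given $u$, the likelihood ratio of one pair is $L_y(u^Tx)$, where $L_y(z)=f_m(y-\sqrt v\,z)/g(y)$.

For a standard normal $G$ we have $\E L_y(G)=1$. By (F1),
\[
\mathrm{Var}\,L_y(G)\le\{f_m(y)/g(y)\}^2\,\E(e^{M\sqrt v|G|}-1)^2\le Cv.
\]
Expanding $L_y$ in Hermite polynomials gives $\E_xL_y(u^Tx)L_y(u'^Tx)\le1+Cv|u^Tu'|$. With $A'$ an independent copy of $A$, the $\chi^2$-divergence between the two samples thus satisfies
\[
1+\chi^2\le\E\exp\Big(\frac{Cnv}{I}|A\cap A'|\Big)\le\exp\Big\{\frac{I^2}{p'}\big(e^{Cnv/I}-1\big)\Big\}.
\]
The second step bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963). Given $\zeta\in(0,1)$, a small enough $c$ ensures $Cnv/I\le\zeta\log(1+p'/I^2)$. Since $(1+x)^\zeta\le1+\zeta x$, we get $\chi^2\le e^\zeta-1$. It remains to choose $\zeta$ small.
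\end{proof}

\paragraph{Step 4: conclusion.} Take $\delta=c_3R_2$ if $\ell=2$, and $\delta=c_3(\sqrt w\wedge R_k)$ if $\ell=k$. Under hypothesis $j$, let $m=m_j$ and $\alpha=\alpha_j:=-m_j-\kappa_1(m_j)$, so that $\theta=0$. Draw the first block of $\beta$ from the prior of Lemma \ref{lem:blur}. Independently, draw the second block from the prior of Lemma \ref{lem:hide} with $v=v_j$. Set any remaining coefficient to zero. For small $c_3$, Lemma \ref{lem:hide} applies and both priors are supported on $\Theta$.

Adding the first block's predictors, and its contribution to the responses, is a Markov kernel. By Lemma \ref{lem:hide}, the data under hypothesis $j$ are therefore within $1/8$ in total variation of $\int P_{j,\beta}^{\otimes n}\rd\pi$, supplemented by independent predictors. By Lemma \ref{lem:blur}, these two mixtures are within $1/4$ of each other for small $c_3$ and large $n$. So the two hypotheses are within $1/2$ in total variation.

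Since $|m_0-m_1|\ge\delta$, any estimator has error at least $\delta/2$ with probability at least $1/4$ under one of them. Choosing the $\ell$ that gives the larger $\delta$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

We begin with a deterministic inversion bound.

\begin{lemma}\label{lem:inv}
There is a constant $A_0\ge1$ with the following property. Let $m,m'\in[-M,M]$ and $v,v'\ge0$, and define $s,d_j,K$ as in Lemma \ref{lem:cum}. If $t>0$ and $t\ge A_0(s+\sqrt v+\sqrt{v'})$, then
\[
\|\Psi_{m,v}-\Psi_{m',v'}\|_{(t)}\ge cW,\qquad\text{where}\quad W=\frac{|d_2+v-v'|}{t^2}+\sum_{j=3}^K\frac{|d_j|}{t^j}.
\]
\end{lemma}

\begin{proof}
For $|\xi|\le1$, write $\Psi_{m,v}(\xi/t)=e^{\Lambda_1(\xi)}$ and $\Psi_{m',v'}(\xi/t)=e^{\Lambda_2(\xi)}$ using the cumulant series. By \eqref{hom}, $|\Lambda_1|+|\Lambda_2|\le C/A_0$. Let $P$ be the Taylor polynomial of $\Lambda_1-\Lambda_2$ of degree $K$, so that $|P|\le W$. If $s=0$, then $\Lambda_1-\Lambda_2=P$. Otherwise, parts (i) and (iii) of Lemma \ref{lem:cum} give
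\[
|\Lambda_1-\Lambda_2-P|\le C(s/t)^{K+1}|m-m'|/s\le C(s/t)W\le CW/A_0.
\]
Since $e^{\Lambda_1}-e^{\Lambda_2}=(\Lambda_1-\Lambda_2)\{1+O(1/A_0)\}$, it follows that $|e^{\Lambda_1}-e^{\Lambda_2}-P|\le CW/A_0$ on $[-1,1]$.

Now $\|\cdot\|_{(1)}$ is a norm on polynomials of degree at most $K$, so $\|P\|_{(1)}\ge cW$. Also, $\|F\|_{(1)}\le4\sup_{[-1,1]}|F|$ for every $F$. The lemma follows by taking $A_0$ large.
\end{proof}

All $O_P$ statements below are uniform over $\Theta$ and over the admissible $p,J$.

\paragraph{Step a.} Let $X$ be the design of the first fold, $\mathbf z=(\alpha+\epsilon_i)_i$ and $d=\hat\beta-\beta$. Optimality gives $\|Xd\|_2^2\le2\langle X^T\mathbf z,d\rangle$. Here $\|\mathbf z\|_2=O_P(\sqrt n)$, and $X^T\mathbf z/\|\mathbf z\|_2\sim N(0,I_p)$ because $\mathbf z$ is independent of $X$. There are at most $e^{CS}$ supports of size at most $2J$, and $S=o(n)$. Gaussian concentration and a union bound therefore give $\langle X^T\mathbf z,d\rangle\le O_P(\sqrt{nS})\|d\|_2$. They also give $\|Xd\|_2^2\ge n'\|d\|_2^2/4$ with probability tending to one. Hence $v=O_P(h^2)$.

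From now on we condition on the first fold and assume $v\le Bh^2$. Here $B$ is a large constant that depends on $\zeta$, and later constants may depend on it.

\paragraph{Step b.} We have $f_m(y-\theta)=Ae^{-y/\nu}$ for $y\ge T-1$, where $A\asymp1$, and $f_m(y-\theta)\le Ce^{-y/\nu}$ for all $y$. For $y\ge T$ and $G\sim N(0,1)$, the residual density is thus
\[
\E f_m(y-\theta-\sqrt vG)=Ae^{-y/\nu}\Big\{e^{v/(2\nu^2)}+O\big(\E\, e^{\sqrt vG/\nu}1_{\sqrt vG>1}\big)\Big\}.
\]
The error term is $O(e^{-1/(4v)})$, which is $o(1/n)$ because $v\le B/\log^2n$. So an exceedance of $T$ has probability at least $c$, and the excess has mean $\nu+o(1/n)$ and bounded variance. The left tail is treated in the same way. Since $\E e_i=\theta+\nu-\sigma$, we obtain
\begin{equation}\label{pilot}
|\hat\sigma-\sigma|+|\hat\nu-\nu|+|\hat\theta-\theta|=O_P(n^{-1/2}).
\end{equation}

\paragraph{Step c.} Write $\beta-\hat\beta=\sqrt v\,u$, where $u$ is a $2J$-sparse unit vector. On the third fold, $X(I_p-uu^T)$ is independent of $(Xu,\mathbf e)$. Put $V=(Xu)^T\mathbf e/\|\mathbf e\|_2$. Given $(Xu,\mathbf e)$, the argument of $\mathsf N$ has law $N(Vu,2I_p-uu^T)$. Its density is at most $\sqrt2$ times that of $N(Vu,2I_p)$. By \eqref{cct}, $\mathsf N$ therefore estimates $V^2$ with error $O_P(|V|+nw)$.

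By Chebyshev's inequality, $(Xu)^T\mathbf e/n'=\sqrt v+O_P(n^{-1/2})$, and $\|\mathbf e\|_2^2\asymp n$ with probability tending to one. As $h\ge n^{-1/2}$, we get $V=O_P(\sqrt n\,h)$ and $(\|\mathbf e\|_2V/n')^2=v+O_P(h/\sqrt n)$. Since $h/\sqrt n\le\sqrt{b/n}=R_2^2$,
\begin{equation}\label{vtilde}
|\tilde v-v|=O_P(w+R_2^2).
\end{equation}

\paragraph{Step d.} Condition on the first two folds. The integral $\int_{-1}^1\xi^jU(\xi/t)\rd\xi$ is the average over the fourth fold of $\psi(e_i)$, where
\[
\psi(y)=\int_{-1}^1\xi^j\tilde Q(\xi/t)\exp\{i\xi(y-\hat\theta)/t\}\rd\xi.
\]
For $t\ge1$ we have $|\psi|\le C$. For $t\le1$, Plancherel's identity gives
\[
\int|\psi|^2=2\pi t\int_{-1}^1|\xi^j\tilde Q(\xi/t)|^2\rd\xi\le Ct^{-3}.
\]
Both bounds are uniform in $j$, and the residual density is bounded. Hence $\E\|U-\E U\|_{(t_l)}\le C\eta_l$. Because $\sum_l2^{-l/4}<\infty$,
\[
\sup_l\frac{\|U-\E U\|_{(t_l)}}{2^{l/4}\eta_l}=O_P(1).
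\]

Next, $\E U(\omega)=\{\tilde Q(\omega)/Q(\omega)\}e^{i\omega(\theta-\hat\theta)}\Psi_{m,v}(\omega)$. By \eqref{pilot}, (F2) and (F3), uniformly in $\omega$,
\[
|\E U(\omega)-\Psi_{m,v}(\omega)|+\sup_{m',v'}|\tilde\Psi_{m',v'}(\omega)-\Psi_{m',v'}(\omega)|\le O_P(n^{-1/2})(1+|\omega|).
\]
Note that $n^{-1/2}(1+1/t_l)\le2\eta_l$. Together with \eqref{vtilde}, these bounds give $\mathcal D(\hat m,\hat v)\le\mathcal D(m,v)=O_P(1)$. By the triangle inequality, the following holds with overall probability at least $1-\zeta$ for large $n$:
\begin{equation}\label{good}
\|\Psi_{m,v}-\Psi_{\hat m,\hat v}\|_{(t_l)}\le C2^{l/4}\eta_l\ \text{ for all }l,\qquad|\hat v-v|\le C(w+R_2^2),\qquad v\vee\hat v\le Cb^2.
\end{equation}

\paragraph{Conclusion.} Work on the event \eqref{good}, and assume $\hat m\ne m$. Let $s=|m|\vee|\hat m|$ and $d_j=\kappa_j(m)-\kappa_j(\hat m)$. Let $t$ be the smallest $t_l$ that is at least $A_0(s+\sqrt v+\sqrt{\hat v})$. Then $t\asymp s+b\le C$, and Lemma \ref{lem:inv} gives
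\begin{equation}\label{final}
\frac{|d_2+v-\hat v|}{t^2}+\sum_{j=3}^K\frac{|d_j|}{t^j}\le C(t/b)^{1/4}(nt^3)^{-1/2}.
\end{equation}

If $s\ge b$, then $t\asymp s$. By \eqref{final} and Lemma \ref{lem:cum}(iii),
\[
|\hat m-m|\lesssim n^{-1/2}(tb)^{-1/4}\le(nb)^{-1/2}=R_1\le\mathcal R.
\]

If $s<b$, then $t\asymp b$, and $s\le s_0$ for large $n$. Using \eqref{final}, Lemma \ref{lem:cum}(ii) and $|\hat m-m|\le2s$, we obtain
\begin{align*}
|\hat m-m|^k&\lesssim s^{k-1}|\hat m-m|\lesssim\sum_{j=3}^kb^{k-j}|d_j|\lesssim b^k(nb^3)^{-1/2}=R_k^k,\\
|\hat m-m|^2&\lesssim|d_2|\le|d_2+v-\hat v|+|\hat v-v|\lesssim R_2^2+w.
\end{align*}
Hence $|\hat m-m|\lesssim R_k\wedge(R_2+\sqrt w)\le2\mathcal R$. \qed

\subsection{Proof of Theorem \ref{thm:main}(c)}

Recall that $\alpha=\theta-m-\kappa_1(m)$. By (F3), \eqref{pilot} and part (b), the plug-in estimator has error $O_P(\mathcal R)$.

For the lower bound, \eqref{mu} and \eqref{hom} give $\kappa_1(m)=-2\sigma\nu m/(\sigma+\nu)+O(m^2)$ on both sides of zero. The two intercepts in Step 4 of Appendix \ref{app:lower} therefore satisfy
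\[
|\alpha_0-\alpha_1|\ge\Big|1-\frac{2\sigma\nu}{\sigma+\nu}\Big|\,\delta-C\delta^2\ge c\delta
\]
for large $n$, and the same testing argument applies. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. \emph{Bernoulli}, 11.
\item Collier, O., Comminges, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.}, 45. arXiv:1502.00665.
\item El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{J. Mach. Learn. Res.}, 19.
\item Fern\'andez, C. and Steel, M. F. J. (1998). On Bayesian modeling of fat tails and skewness. \emph{J. Amer. Statist. Assoc.}, 93.
\item Franz, S. and Leone, M. (2003). Replica bounds for optimization problems and diluted spin systems. \emph{J. Stat. Phys.}, 111.
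\item Hallin, M. and Ley, C. (2012). Skew-symmetric distributions and Fisher information: a tale of two densities. \emph{Bernoulli}, 18.
\item Hallin, M. and Ley, C. (2014). Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. \emph{Bernoulli}, 20.
\item Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46.
\item Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. \emph{Ann. Statist.}, 44.
\item Ho, N. and Nguyen, X. (2019). Singularity structures and impacts on parameter estimation in finite mixtures of distributions. \emph{SIAM J. Math. Data Sci.}, 1.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58.
\item Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 4.
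\item Lepski, O. V., Mammen, E., and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. \emph{Ann. Statist.}, 25.
\item Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \emph{Ann. Statist.}, 24.
\item Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\item Rotnitzky, A., Cox, D. R., Bottai, M., and Robins, J. (2000). Likelihood-based inference with singular information matrix. \emph{Bernoulli}, 6.
\item Rubio, F. J. and Steel, M. F. J. (2014). Inference in two-piece location-scale models with Jeffreys priors. \emph{Bayesian Anal.}, 9.
\item She, Y., Wu, X., Tao, L., and Sinha, D. (2026). Skewed pivot-blend modeling with applications to semicontinuous outcomes. \emph{Statist. Sinica}, 36, 213--243. arXiv:2401.04603.
\item van de Geer, S., Sardy, S., and van Cutsem, M. (2025). A pivotal transform for the high-dimensional location-scale model. arXiv:2512.18705.
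\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.}, 6.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48.
\end{list}}

\end{document}
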